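Claude

*Autonomous unpublished manuscript*

# A Short Convergence Proof for Generalized Polyhedral Approximation

**Abstract**

The generalized polyhedral approximation algorithm of Bertsekas and Yu minimizes a separable closed proper convex function over a subspace, using outer linearization for some components and inner linearization for others. Their main theorem gives primal and dual convergence when the iterations are well defined and, along a subsequence, the points of differentiation converge while the computed subgradients remain bounded. We prove this theorem directly from the subgradient inequality and weak duality. One interval contains all the quantities whose convergence is asserted, and its length is a sum of inner products that visibly tend to zero. Strong duality of the original problem is a conclusion rather than an assumption. When the points of differentiation and the subgradients are bounded over the whole run, the same interval gives an iteration bound.

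## 1. INTRODUCTION

The subject of this note is the extended monotropic program

$$\begin{aligned}&\text{minimize}\quad F(x)=\sum_{i=1}^m f_i(x_i)\\ &\text{subject to}\quad x=(x_1,\dots,x_m)\in S,\end{aligned}\tag{1.1}$$

with closed proper convex components $f_i:\Re^{n_i}\mapsto(-\infty,\infty]$ and a constraint subspace $S$ (see [Ber08]).

Bertsekas and Yu [BeY09], [BeY11] introduced the *generalized polyhedral approximation* (GPA) algorithm for this problem. It approximates some components from below, as in the cutting plane method [ChG59], [Kel60], and others from above, as in simplicial decomposition [Hol74], [Hoh77]. When both kinds of approximation are present, the approximate optimal values need not be monotone, and need not bound the true value from either side. Their main convergence theorem, Prop. 5.6 of [BeY09], covers this mixed case. (All our comparisons and proposition numbers refer to the report [BeY09].)

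We give a proof of the full theorem that needs no auxiliary proposition. It is simpler than the original in three respects:

(a) The original finds the limits of the component values and of their approximations by an argument with upper and lower limits (Prop. 5.4). Here the function values cancel in an algebraic inequality, and the only limit to be computed is that of a null sequence times a bounded one.

(b) The original derives error bounds by regrouping the variables and partially optimizing the primal and dual problems, under strong duality (Prop. 5.5). Here weak duality is enough.

(c) The original needs a second argument, with a double limit, to pass from a subsequence of approximate optimal values to the entire sequence. Here problem (1.1) is treated as approximate problem number $\infty$, and one inequality gives both parts of the theorem.

The underlying ideas have precedents. That an old cut is nearly exact at a nearby iterate is the basis of the classical analysis in [ChG59] and [Kel60]. Bounding the optimal value by the approximation errors at the computed solutions, and comparing an approximate problem with later ones, are ideas of [BeY09]. A similar enclosure of the value appears in the analysis of the double oracle method for continuous games on compact sets [AHK21]. Our contribution is the short direct argument, and we know of no shorter proof of the mixed case.

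Sections 2 and 3 recall the definitions and the algorithm. Section 4 contains the theorem and its proof. Section 5, which the proof does not use, treats special cases and gives an iteration bound.

## 2. DUALITY AND LINEARIZATION

A prime denotes transposition, and $g^\star(\lambda)=\sup_x\{\lambda'x-g(x)\}$ is the conjugate of $g$. Conjugation reverses inequalities and acts term by term on separable sums. For closed proper convex $g$, we have $g^{\star\star}=g$, and $\lambda\in\partial g(x)$ if and only if $g(x)+g^\star(\lambda)=\lambda'x$ ([Roc70], Theorems 12.2 and 23.5).

Since $\lambda'y=0$ for $\lambda\in S^\perp$ and $y\in S$, the definition of the conjugate gives *weak duality*: for any proper function $G$,

$$-G^\star(\lambda)\le\inf_{y\in S}G(y)\le G(x),\qquad x\in S,\ \lambda\in S^\perp.\tag{2.1}$$

The dual of problem (1.1) is to maximize $-F^\star(\lambda)=-\sum_i f_i^\star(\lambda_i)$ over $S^\perp$. The primal and dual optimal values are denoted by $f_{opt}$ and $q_{opt}$, so $q_{opt}\le f_{opt}$.

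Let $g$ be closed proper convex. Its *outer linearization* for a nonempty finite set $\Lambda\subset\operatorname{dom}(g^\star)$ is

$$x\mapsto\max_{\lambda\in\Lambda}\{\lambda'x-g^\star(\lambda)\}.$$

This function lies below $g$ and increases with $\Lambda$. If $\lambda\in\Lambda$ is a subgradient of $g$ at $y$, the corresponding affine piece is the *cut* $g(y)+(x-y)'\lambda$.

The *inner linearization* of $g$ for a nonempty finite set $X\subset\operatorname{dom}(g)$ is

$$x\mapsto\min\Big\{\sum_{y\in X}a_y\,g(y)\ \Big|\ \sum_{y\in X}a_y\,y=x,\ \sum_{y\in X}a_y=1,\ a_y\ge0\Big\},$$

with value $\infty$ outside $\operatorname{conv}(X)$. This function lies above $g$ and decreases as $X$ grows. A linear function of the weights $a_y$ is maximized at a vertex of the simplex, so its conjugate is $\lambda\mapsto\max_{y\in X}\{\lambda'y-g(y)\}$. This is the outer linearization of $g^\star$ for the set $X$.

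## 3. THE GPA ALGORITHM

Split $\{1,\dots,m\}$ into disjoint sets $I$, $\underline I$, $\bar I$, with $\underline I\cup\bar I\neq\emptyset$. Iteration $k=0,1,\dots$ starts with nonempty finite sets $\Lambda_i^k\subset\operatorname{dom}(f_i^\star)$ for $i\in\underline I$, and $X_i^k\subset\operatorname{dom}(f_i)$ for $i\in\bar I$. Define

$$f_{i,k}=\begin{cases}f_i&\text{if } i\in I,\\ \text{the outer linearization of } f_i\text{ for }\Lambda_i^k&\text{if } i\in\underline I,\\ \text{the inner linearization of } f_i\text{ for }X_i^k&\text{if } i\in\bar I,\end{cases}$$

and let $F_k(x)=\sum_i f_{i,k}(x_i)$ and $v_k=\inf_{x\in S}F_k(x)$. The iteration has two steps:

(1) **Solution:** Find a primal and dual optimal pair of the approximate problem, that is, $\hat x^k\in S$ and $\hat\lambda^k\in S^\perp$ with

$$F_k(\hat x^k)=v_k=-F_k^\star(\hat\lambda^k).\tag{3.1}$$

(2) **Enlargement:** For $i\in\underline I$, choose $\tilde\lambda_i^k\in\partial f_i(\hat x_i^k)$ and set $\Lambda_i^{k+1}=\Lambda_i^k\cup\{\tilde\lambda_i^k\}$. For $i\in\bar I$, choose $\tilde x_i^k\in\partial f_i^\star(\hat\lambda_i^k)$ and set $X_i^{k+1}=X_i^k\cup\{\tilde x_i^k\}$.

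As in [BeY09], we assume throughout that both steps can be executed. In particular, each $v_k$ is finite. If no set grows, the algorithm stops, which we regard as repeating its last iteration forever.

We give the original problem the index $\infty$:

$$f_{i,\infty}=f_i,\qquad F_\infty=F,\qquad v_\infty=f_{opt}.$$

Since the sets never shrink, for $k\le\ell\le\infty$ we have

$$f_{i,k}\le f_{i,\ell}\le f_i\quad(i\in\underline I),\qquad\qquad f_i\le f_{i,\ell}\le f_{i,k}\quad(i\in\bar I).\tag{3.2}$$

## 4. CONVERGENCE ANALYSIS

The following is Prop. 5.6 of [BeY09], with strong duality moved from the standing assumptions to the conclusions.

**Proposition 4.1: (Convergence of GPA)** Let $\mathcal K$ be an infinite set of iterations such that

- for $i\in\underline I$, $\{\hat x_i^k\}_{\mathcal K}$ converges and $\{\tilde\lambda_i^k\}_{\mathcal K}$ is bounded;
- for $i\in\bar I$, $\{\hat\lambda_i^k\}_{\mathcal K}$ converges and $\{\tilde x_i^k\}_{\mathcal K}$ is bounded.

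Then $f_{opt}$ is finite and equal to $q_{opt}$, and:

(a) As $k\to\infty$ in $\mathcal K$, we have $F(\hat x^k)\to f_{opt}$ and $F^\star(\hat\lambda^k)\to-f_{opt}$. Every limit point of $\{\hat x^k\}_{\mathcal K}$ is primal optimal, and every limit point of $\{\hat\lambda^k\}_{\mathcal K}$ is dual optimal.

(b) The entire sequence $\{v_k\}$ converges to $f_{opt}$.

**Proof:** Let $j<k$ be iterations and let $k\le\ell\le\infty$. For $i\in\underline I$, we use in turn Eq. (3.2), the subgradient inequality at $\hat x_i^k$, and the fact that $f_{i,k}$ lies above the cut made at iteration $j$:

$$f_{i,\ell}(\hat x_i^k)\le f_i(\hat x_i^k)\le f_i(\hat x_i^j)+(\hat x_i^k-\hat x_i^j)'\tilde\lambda_i^k\le f_{i,k}(\hat x_i^k)+(\hat x_i^k-\hat x_i^j)'(\tilde\lambda_i^k-\tilde\lambda_i^j).\tag{4.1}$$

For $i\in\bar I$, the function $f_{i,k}^\star$ is an outer linearization of $f_i^\star$, so the same three steps give

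$$f_{i,\ell}^\star(\hat\lambda_i^k)\le f_{i,k}^\star(\hat\lambda_i^k)+(\hat\lambda_i^k-\hat\lambda_i^j)'(\tilde x_i^k-\tilde x_i^j).\tag{4.2}$$

By Eq. (3.2), we also have $f_{i,\ell}\le f_{i,k}$ for $i\notin\underline I$, and $f_{i,\ell}^\star\le f_{i,k}^\star$ for $i\notin\bar I$. Let $\alpha$ and $\beta$ be the sums of the final inner products in Eqs. (4.1) and (4.2), over $\underline I$ and $\bar I$ respectively. Adding over $i$ and using Eq. (3.1) gives the two outer inequalities below, and weak duality gives the two inner ones:

$$v_k-\beta\ \le\ -F_\ell^\star(\hat\lambda^k)\ \le\ v_\ell\ \le\ F_\ell(\hat x^k)\ \le\ v_k+\alpha.\tag{4.3}$$

The endpoints do not depend on $\ell$. Thus the interval $[v_k-\beta,\,v_k+\alpha]$ contains every $v_\ell$ with $\ell\ge k$ and, by the case $\ell=\infty$, the four numbers

$$-F^\star(\hat\lambda^k)\le q_{opt}\le f_{opt}\le F(\hat x^k).$$

Now let $k\to\infty$ in $\mathcal K$, with $j$ the predecessor of $k$ in $\mathcal K$. In each of the inner products, the first factor tends to zero and the second is bounded. Hence the length $\alpha+\beta$ of the interval tends to zero, which proves all the assertions about values. The assertions about limit points follow because $S$ and $S^\perp$ are closed, and $F$ and $F^\star$ are lower semicontinuous. **Q.E.D.**

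## 5. SPECIAL CASES AND AN ITERATION BOUND

### 5.1 Termination and the Pure Cases

If the algorithm stops, its iterates are constant from then on, so Prop. 4.1 shows that the final pair is optimal. It must stop if the enlargement vectors are drawn from fixed finite sets. This recovers Props. 4.1 and 5.1 of [BeY09]. The cases $\bar I=\emptyset$ and $\underline I=\emptyset$ recover Props. 5.2 and 5.3 of that report.

### 5.2 Bounded Iterates

Equations (4.1) and (4.2) involve one component at a time, so Eq. (4.3) remains valid if a different $j<k$ is used for each $i$. We combine this with a packing argument, a standard tool for cutting plane methods (see [Lan22], Prop. 1). We apply it to a scaled sum of a point and its subgradient. This is Minty's parametrization [Min62], and is also the device behind the approximation of convex bodies by polytopes in [Dud74] and [BrI75].

Let $J=\underline I\cup\bar I$ have $p$ elements. Write $\tilde x_i^k=\hat x_i^k$ for $i\in\underline I$, and $\tilde\lambda_i^k=\hat\lambda_i^k$ for $i\in\bar I$. Every term of $\alpha+\beta$ then has the form $(\tilde x_i^k-\tilde x_i^j)'(\tilde\lambda_i^k-\tilde\lambda_i^j)$. Norms are Euclidean.

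**Proposition 5.1: (Iteration Bound)** Suppose that, for some $R,L>0$, we have $\|\tilde x_i^k\|\le R$ and $\|\tilde\lambda_i^k\|\le L$ for all $i\in J$ and all $k$. For $\epsilon>0$, let

$$N=\sum_{i\in J}\Big(1+2\sqrt{pRL/\epsilon}\Big)^{n_i}.$$

Then $F(\hat x^k)+F^\star(\hat\lambda^k)\le\epsilon$ at all but at most $N$ iterations, and $|v_\ell-f_{opt}|\le\epsilon$ for all $\ell\ge N$.

**Proof:** Let $z_i^k=\tilde x_i^k/R+\tilde\lambda_i^k/L$ and $r=2\sqrt{\epsilon/(pRL)}$. Call iteration $k$ *new for* $i$ if $\|z_i^k-z_i^j\|>r$ for all $j<k$. For these iterations, the balls of radius $r/2$ around the points $z_i^k$ are disjoint, and lie in the ball of radius $2+r/2$ around the origin. By comparing volumes, there are at most $(1+4/r)^{n_i}$ of them. Hence at most $N$ iterations are new for some $i\in J$.

At any other iteration $k$, choose for each $i\in J$ some $j<k$ with $\|z_i^k-z_i^j\|\le r$. Since $4a'b\le\|a+b\|^2$ for all vectors $a,b$,

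$$(\tilde x_i^k-\tilde x_i^j)'(\tilde\lambda_i^k-\tilde\lambda_i^j)\le\frac{RL}{4}\,\|z_i^k-z_i^j\|^2\le\frac{\epsilon}{p}.$$

So the interval in Eq. (4.3) has length at most $\epsilon$, which gives the first claim. At least one such $k$ lies among $0,1,\dots,\lfloor N\rfloor$. Its interval contains $f_{opt}$ and all $v_\ell$ with $\ell\ge k$, which gives the second claim. **Q.E.D.**

The exponents in $N$ are the dimensions of the individual components, not the total dimension. When all linearized components are scalar, as in single commodity network flow, the bound is $N=p+2p^{3/2}\sqrt{RL/\epsilon}$.

## 6. CONCLUSIONS

The convergence theorem for GPA reduces to the chain of inequalities (4.3), which encloses the original problem and all later approximate problems in one interval. The argument needs no separate treatment of the pure and mixed cases, or of the subsequence and the entire sequence of values. It does use the retention of all cuts and break points, through Eq. (3.2) and the cut from iteration $j$, so variants that discard them are not covered.

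## 7. REFERENCES

[AHK21] Adam, L., Horčík, R., Kasl, T., and Kroupa, T., 2021. "Double Oracle Algorithm for Computing Equilibria in Continuous Games," Proc. AAAI Conference on Artificial Intelligence; arXiv:2009.12185.

[Ber08] Bertsekas, D. P., 2008. "Extended Monotropic Programming and Duality," J. Optimization Theory and Applications, Vol. 139, pp. 209-225.

[BeY09] Bertsekas, D. P., and Yu, H., 2009. "A Unifying Polyhedral Approximation Framework for Convex Optimization," Report LIDS-2820, M.I.T., September 2009.

[BeY11] Bertsekas, D. P., and Yu, H., 2011. "A Unifying Polyhedral Approximation Framework for Convex Optimization," SIAM J. on Optimization, Vol. 21, pp. 333-360.

[BrI75] Bronshtein, E. M., and Ivanov, L. D., 1975. "The Approximation of Convex Sets by Polyhedra," Siberian Math. J., Vol. 16, pp. 852-853.

[ChG59] Cheney, E. W., and Goldstein, A. A., 1959. "Newton's Method for Convex Programming and Tchebycheff Approximation," Numerische Mathematik, Vol. 1, pp. 253-268.

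[Dud74] Dudley, R. M., 1974. "Metric Entropy of Some Classes of Sets with Differentiable Boundaries," J. Approximation Theory, Vol. 10, pp. 227-236.

[Hoh77] Hohenbalken, B. von, 1977. "Simplicial Decomposition in Nonlinear Programming Algorithms," Math. Programming, Vol. 13, pp. 49-68.

[Hol74] Holloway, C. A., 1974. "An Extension of the Frank and Wolfe Method of Feasible Directions," Math. Programming, Vol. 6, pp. 14-27.

[Kel60] Kelley, J. E., 1960. "The Cutting-Plane Method for Solving Convex Programs," J. Soc. Indust. Appl. Math., Vol. 8, pp. 703-712.

[Lan22] Lan, G., 2022. "Complexity of Stochastic Dual Dynamic Programming," Math. Programming, Vol. 191, pp. 717-754; arXiv:1912.07702.

[Min62] Minty, G. J., 1962. "Monotone (Nonlinear) Operators in Hilbert Space," Duke Math. J., Vol. 29, pp. 341-346.

[Roc70] Rockafellar, R. T., 1970. Convex Analysis, Princeton Univ. Press, Princeton, N. J.
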